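\documentclass[a4paper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}[1]{\mathbb{I}(#1)}
\DeclareMathOperator{\osc}{osc}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{Limits of Zero-Sum Approximations for Sparse Random Linear Network Coding over Every Finite Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brown, Johnson and Tassi approximate the decoding probability of sparse random linear network coding from the probabilities $\rho_\ell$ that $\ell$ rows of the decoding matrix sum to zero. They derive their formula for the binary field and propose it for all fields. We determine how well any formula with these inputs can locate the decoding threshold when the rows are i.i.d.\ and their law is invariant under nonzero scalars. For every field size $q$ and every $\eta>0$, we construct two such laws with at most $(1+\eta)K$ columns, $O(\log K)$ nonzero entries per row, and exactly the same $\rho_\ell$ for all $\ell$. With high probability, $K$ rows from the first law are linearly independent, while $(\gamma_q+\eta)K$ rows from the second are not, where $\gamma_q=(\ln q)/(q-1)$. This constant is optimal, and a resummed version of their formula attains it. Over $\F_{256}$ the uncertainty is a factor of about $46$. Our two laws have dependent entries. For the original binary model with independent entries, we show separately that the fixed-order approximations can be exponentially larger than $1$.
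\end{abstract}

\section{Introduction}
Sparse Random Linear Network Coding (RLNC) lowers the decoding cost of a broadcast service by setting most coding coefficients to zero~\cite{TCL}. The price is a larger chance that a receiver's decoding matrix is rank deficient. A provider has to predict this chance before choosing the code.

Brown, Johnson and Tassi~\cite{BJT} give a prediction motivated by the Stein--Chen method. They start from the \emph{zero-sum probability} $\rho_\ell$, the chance that $\ell$ given rows add to zero. A recursion turns these numbers into estimates of the chance that $\ell$ rows form a minimal zero-sum set, and the number of such sets is then treated as Poisson. Apart from the values $\rho_\ell$, the derivation uses only that the rows are independent and identically distributed. It is carried out for $q=2$, and the same formula is proposed for $q>2$.

This paper determines how far that approach can be taken. For i.i.d.\ rows whose law is invariant under nonzero scalars, the zero-sum probabilities fix the number of decodable source packets up to the factor
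\begin{equation}
\gamma_q \doteq \frac{\ln q}{q-1},
\end{equation}
and no better. The guarantee thus vanishes as the field grows.

Most earlier work concerns matrices with independent entries. It includes bounds~\cite{BKW,KC} and limit laws~\cite{Cooper}. Chen, Lu and Dong~\cite{CLD} observed in simulations that the formula of~\cite{BJT} loses accuracy for large fields and sparse codes. For particular binary laws with i.i.d.\ rows, Darling \emph{et al.}~\cite{DPWZ} studied the gap between the first-moment threshold and the onset of dependence.

The closest general results come from coding theory. Samorodnitsky~\cite{Sam} bounded the weight enumerator of a binary code by its expected rank loss under erasures. That bound was sharpened in~\cite{HSS}, extended to larger alphabets in~\cite{AHO}, and applied further in~\cite{KH}. These results control the first moment. They do not exclude a better prediction from the whole sequence $(\rho_\ell)$. Our contributions are as follows.
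\begin{itemize}
\item Over every finite field, we construct two sparse row laws with identical zero-sum probabilities whose thresholds have ratio at most $\gamma_q+\eta$ (Theorem~\ref{th:main}). The better law needs overhead at most $\eta K$. This is the main result.
\item We resum the recursion of~\cite{BJT} into rigorous two-sided bounds (Theorem~\ref{th:bounds}), which show that $\gamma_q$ is optimal. The key inequality here is a Poisson form of Samorodnitsky's, and we do not claim it as new.
\item In the binary model of~\cite{BJT} itself, we give parameters for which the fixed-order approximations are exponentially large (Theorem~\ref{th:div}).
\end{itemize}

Section~\ref{sec:model} describes the model. Section~\ref{sec:perf} states the bounds and the construction, and Section~\ref{sec:res} discusses their consequences and the model with independent entries. Section~\ref{sec:concl} concludes. The proofs are in the appendices.

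\section{System Model}\label{sec:model}
A transmitter broadcasts linear combinations over $\F_q$ of $K$ source packets. A receiver that has collected $n$ of them holds a $K\times n$ decoding matrix, whose $i$-th row lists the coefficients of source packet $i$. It recovers the message exactly when the rows are linearly independent. As in~\cite[Sec.~III]{BJT}, we study this event for a given $n$.

We call a function or measure on $\F_q^n$ \emph{invariant} if it is unchanged when its argument is multiplied by a nonzero scalar.

\begin{definition}
A \emph{row law} is an invariant probability measure $\mu$ on $\F_q^n$. For independent rows $\mathbf m_1,\mathbf m_2,\ldots$ with law $\mu$, set $\rho_0=1$ and
\begin{align*}
\rho_\ell(\mu)&\doteq\PP(\mathbf m_1+\cdots+\mathbf m_\ell=\mathbf 0),\\
\mathrm R_K(\mu)&\doteq\PP(\mathbf m_1,\ldots,\mathbf m_K\text{ are linearly independent}).
\end{align*}
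\end{definition}

By invariance, every fixed combination of $\ell$ rows with nonzero coefficients vanishes with probability $\rho_\ell$.

In the model of~\cite{BJT}, which we call the \emph{Bernoulli model}, the entries are independent. Each is zero with probability $p$ and is otherwise uniform on $\F_q\setminus\{0\}$. This is a row law, with
\begin{equation}\label{eq:bern}
\rho_\ell=\Big(\frac{1+(q-1)\theta^\ell}{q}\Big)^n,\qquad \theta=1-\frac{q(1-p)}{q-1}.
\end{equation}

\section{Performance Analysis}\label{sec:perf}
The approximation of order $m$ in~\cite{BJT} is
\begin{equation}\label{eq:bjt}
\mathrm R^{(m)}_K=(1-\rho_1)^K\exp\Big(-\sum_{\ell=2}^m\binom K\ell\frac{\tilde\pi_\ell}{(1-\rho_1)^\ell}\Big),
\end{equation}
where $m=K$ gives the full formula and
\begin{equation}\label{eq:rec}
\tilde\pi_\ell=\rho_\ell-\sum_{s=1}^{\ell-1}\binom{\ell-1}{s}\rho_s\tilde\pi_{\ell-s}.
\end{equation}

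\subsection{What the Zero-Sum Probabilities Guarantee}
\begin{definition}
For a row law and $t\ge0$, let
\[
G(t)\doteq\sum_{\ell\ge0}\rho_\ell\frac{t^\ell}{\ell!},\qquad \Lambda(t)\doteq\frac{\ln G((q-1)t)}{q-1}.
\]
Let $P(t)$ be the probability that a Poisson number of rows, with mean $t$, are linearly independent.
\end{definition}

\begin{remark}\label{rem:cum}
Comparing coefficients in $G'=(\ln G)'G$ gives \eqref{eq:rec}. Hence $\tilde\pi_\ell$ is the $\ell$-th derivative of $\ln G$ at $0$, and for small $t$,
\[
\Lambda(t)=\sum_{\ell\ge1}(q-1)^{\ell-1}\tilde\pi_\ell\frac{t^\ell}{\ell!}.
\]
So $e^{-\Lambda}$ is a resummed Poisson version of \eqref{eq:bjt}, with the choices of nonzero coefficients counted.
\end{remark}

\begin{theorem}\label{th:bounds}
For every row law, every $t\ge0$ and every $0<\gamma<\gamma_q$,
\[
e^{-\Lambda(t)}\le P(t)\le\exp\Big(-\frac{2(\gamma_q-\gamma)}{\gamma_q^2}\,\Lambda(\gamma t)\Big).
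\]
\end{theorem}

\begin{corollary}\label{cor:conv}
Let $0<\gamma<\gamma_q$. There are $c,C>0$, depending only on $q$ and $\gamma$, with the following property. If two row laws over $\F_q$ satisfy $\rho_\ell(\mu_-)=\rho_\ell(\mu_+)$ for all $\ell\le K$, then
\[
1-\mathrm R_{\lfloor\gamma K\rfloor}(\mu_-)\le C\big(1-\mathrm R_K(\mu_+)+e^{-cK}\big).
\]
\end{corollary}
\begin{IEEEproof}
Both statements are proved in Appendix~\ref{app:bounds}.
\end{IEEEproof}

\begin{example}
For uniform rows, $G(t)=1+q^{-n}(e^t-1)$. Thus $\Lambda$ becomes large at $t\approx\gamma_qn$, although the rows stay independent until $t\approx n$. This shows that $\Lambda$ can lose the factor $\gamma_q$. It says nothing about other formulas, since the uniform law is easy to recognize from its $\rho_\ell$.
\end{example}

\subsection{Laws With the Same Zero-Sum Probabilities}
\begin{theorem}\label{th:main}
Fix a prime power $q$ and $\eta>0$. There are $c,C>0$ such that the following holds whenever $K\ge C$ and $C\ln K\le w\le K$. For some $n\le(1+\eta)K$, there are row laws $\mu_+,\mu_-$ on $\F_q^n$, supported on vectors with at most $w$ nonzero entries, such that
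\begin{enumerate}
\item $\rho_\ell(\mu_+)=\rho_\ell(\mu_-)$ for every $\ell$;
\item $\mathrm R_K(\mu_+)\ge1-e^{-cw}$;
\item $\mathrm R_k(\mu_-)\le e^{-cK}$ for every $k\ge(\gamma_q+\eta)K$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}, which uses the two lemmas below.
\end{IEEEproof}

Let $\alpha$ be an invariant finite measure on $\F_q^n$, and let $\chi$ be a nontrivial additive character of $\F_q$. The transform $\hat\alpha(x)=\sum_v\alpha(v)\chi(v\cdot x)$ is real and invariant. Two measures are \emph{cospectral} if their transforms take the same values with the same multiplicities. Cospectral row laws have the same zero-sum probabilities, because
\begin{equation}\label{eq:spec}
\rho_\ell(\mu)=q^{-n}\sum_x\hat\mu(x)^\ell.
\end{equation}

Let $\Pi_t$ be the multiset that contains each $v$ an independent Poisson number of times, with mean $t\alpha(v)$. The \emph{nullity} $\Delta$ of a multiset is its size minus its rank. Write $\nu_\alpha(t)\doteq\E\Delta(\Pi_t)$. Expectations of a function on $\F_q^d$ refer to a uniform argument.

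The first lemma gives a measure that creates many dependencies early, although its transform is usually zero.

\begin{lemma}\label{lem:gadget}
Let $0<\delta<1/2$ and $\varepsilon,A>0$. For some $d$ there is an invariant measure $\sigma$ on $\F_q^d$ whose transform $h=\hat\sigma$ satisfies $h\ge0$ and
\[
\E[q^h\ind{h>0}]\le\varepsilon,\qquad \nu_\sigma\big((1+2\delta)\gamma_q\big)\ge A.
\]
\end{lemma}

Its rows are the edges of a random graph. For $q=2$ a homogeneous graph would do. For $q>2$, the first moment on a homogeneous graph blows up well before the giant component appears, as in the mean-field Potts model~\cite{BGJ}. We therefore spread the degrees over many scales. That hubs suppress this effect is known in statistical physics~\cite{DGM}.

The second lemma hides $\sigma$ inside a larger measure, which is cospectral with one that has few dependencies.

\begin{lemma}\label{lem:absorb}
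Let $0<\delta\le1/10$. There are $\varepsilon_0=\varepsilon_0(q)>0$ and $A=A(q,\delta)$ with the following property. Let $\sigma$ be an invariant measure on $\F_q^d$ with $h=\hat\sigma\ge0$ and $\E[q^h\ind{h>0}]\le\varepsilon_0$. For all large $D$, there are cospectral invariant measures $\alpha,\beta$ on $\F_q^{D+d}$, of mass $D+O(1)$, such that
\[
\nu_\alpha\ge\nu_\sigma,\qquad \nu_\beta(1-2\delta)\le A.
\]
\end{lemma}
\begin{IEEEproof}
See Appendices~\ref{app:gadget} and~\ref{app:absorb} for the two lemmas.
\end{IEEEproof}

To prove it, we add to $h$ an independent function with an exponential tail, whose distribution barely notices $h$. This idea resembles the embezzling states of van Dam and Hayden~\cite{vDH}. We then rearrange the values of the sum. The difficulty is to keep the result invariant and keep it the transform of a \emph{nonnegative} measure. For this we use nested random digit shifts, as in Owen's scrambling~\cite{Owen}.

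\section{Analytical Results}\label{sec:res}
Consider any estimate of $\mathrm R_k$ computed from $q$, $k$, $n$ and the sequence $(\rho_\ell)$. It takes the same value on $\mu_+$ and $\mu_-$. For every $k$ between $(\gamma_q+\eta)K$ and $K$, its error on one of them is therefore at least $1/2-o(1)$. This covers \eqref{eq:bjt} at every order, and every replacement for \eqref{eq:rec} with the same inputs. By Corollary~\ref{cor:conv}, no such pair exists below $\gamma_qK$. The resulting uncertainty is as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$q$ & 2 & 3 & 4 & 16 & 256\\ \hline
$1/\gamma_q$ & 1.44 & 1.82 & 2.16 & 5.41 & 46.0
\end{tabular}
\end{center}

Theorem~\ref{th:main} limits the method, and it does not rule out formulas that use the independence of the entries. Indeed, in the Bernoulli model $\rho_1=p^n$ already determines the law. Even there, however, the series in \eqref{eq:bjt} can behave badly.

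\begin{theorem}\label{th:div}
In the Bernoulli model, let $q=2$, $K=n$ and $p=1-2.2/n$. For every $A>0$ there is a fixed order $m$ such that $\mathrm R_K^{(m)}\ge e^{An}$ for all large $n$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:div}.
\end{IEEEproof}

The true probability here is at most $(1-p^n)^n$, which is exponentially small. In particular, some $\tilde\pi_\ell$ are negative, so $\mathrm R_K^{(m)}$ need not decrease with $m$, as is assumed in~\cite[Remark~III.4]{BJT}. We make no claim about $m=K$.

The resummed exponent avoids this problem. By \eqref{eq:bern}, $G(t)=\E\exp(t\theta^B)$ with $B\sim\mathrm{Bin}(n,1-1/q)$. The bounds of Theorem~\ref{th:bounds} thus need only a sum of $n+1$ positive terms.

\section{Conclusion}\label{sec:concl}
For i.i.d.\ rows with an invariant law over $\F_q$, the zero-sum probabilities determine the decoding threshold up to the sharp factor $(\ln q)/(q-1)$. A resummed form of the Stein--Chen approximation attains this factor. Any uniformly better prediction needs more information about the code, and the need grows with the field size.

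\appendices
\section{Proofs of Theorem~\ref{th:bounds} and Corollary~\ref{cor:conv}}\label{app:bounds}
\begin{IEEEproof}[Proof of Theorem~\ref{th:bounds}]
Write $\nu=\nu_\mu$ and $\Delta=\Delta(\Pi_t)$. Since $q^\Delta$ counts the vanishing linear combinations of the rows, $\E q^\Delta=G((q-1)t)$. For functions $\varphi$ of at most exponential growth,
\begin{equation}\label{eq:russo}
\frac{d}{dt}\E\varphi(\Pi_t)=\sum_v\mu(v)\,\E[\varphi(\Pi_t+v)-\varphi(\Pi_t)],
\end{equation}
where $\Pi_t+v$ has one more copy of $v$.

Let $H=\mu(\operatorname{span}\Pi_t)$. Both $H$ and $\Delta$ are increasing functions of independent Poisson counts. By \eqref{eq:russo} and the Harris inequality,
\[
-\frac{P'}{P}=\E[H\mid\Delta=0]\le\E H\le\frac{\E[q^\Delta H]}{\E q^\Delta}=\Lambda'.
\]
Integrating gives the lower bound.

Next we show that, for real $a\ne0$ and $b=(e^a-1)/a$,
\begin{equation}\label{eq:sam}
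\ln\E e^{a\Delta(\Pi_t)}\le a\,\nu(bt).
\end{equation}
This is the Samorodnitsky-type inequality; see also the related concentration bound of Alon \emph{et al.}~\cite{Alon}. Let $u(s,\omega)=\E\Delta(\omega+\Pi'_{b(t-s)})$, with $\Pi'$ an independent copy of $\Pi$. Put $d_v=u(s,\omega+v)-u(s,\omega)\in[0,1]$. By \eqref{eq:russo}, $\partial_su=-b\sum_v\mu(v)d_v$, and so
\[
\frac{d}{ds}\E e^{au(s,\Pi_s)}=\E\Big[e^{au}\sum_v\mu(v)\big(e^{ad_v}-1-(e^a-1)d_v\big)\Big].
\]
This is nonpositive by convexity. Comparing $s=t$ with $s=0$ proves \eqref{eq:sam}.

Taking $a=\ln q$ gives $\Lambda(t)\le\gamma_q\nu(t/\gamma_q)$. Now take $a=-2\delta$ with $\delta=1-\gamma/\gamma_q$, so that $b\ge1-\delta$. Then
\[
P(t)\le\E e^{-2\delta\Delta}\le e^{-2\delta\nu(\gamma t/\gamma_q)}\le e^{-2\delta\Lambda(\gamma t)/\gamma_q},
\]
which is the upper bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:conv}]
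Let $G,\Lambda,P$ refer to $\mu_+$, and let $k=\lfloor\gamma K\rfloor$. The union bound gives
\[
1-\mathrm R_k(\mu_-)\le\sum_{\ell=1}^k\binom k\ell(q-1)^\ell\rho_\ell\le e^{(q-1)\Lambda(k)}-1.
\]
Fix $\gamma'\in(\gamma,\gamma_q)$ and put $t=\gamma K/\gamma'$. A Poisson variable of mean $t$ exceeds $K$ with probability at most $e^{-cK}$. Hence $P(t)\ge1-\xi$, where $\xi=1-\mathrm R_K(\mu_+)+e^{-cK}$. If $\xi\le1/2$, Theorem~\ref{th:bounds} gives $\Lambda(k)\le\Lambda(\gamma't)=O(\xi)$, and the claim follows. If $\xi>1/2$, it holds with $C=2$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}
Fix an integer $S\ge8q/\delta$, and let $k$ be large. For $s=1,\ldots,S$, take $k4^s$ vertices of type $s$, each with weight $w_i=2^{-s}/\sqrt{kS}$. Each type contributes $1/S$ to $\sum_iw_i^2=1$. Put $\kappa=(1-\delta)/(2\gamma_q)$ and
\[
\sigma_0=\kappa\sum_{i,j}w_iw_j\,\mathrm{Law}(ae_i+a'e_j),
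\]
where $a,a'$ are independent uniform nonzero scalars. Then $\hat\sigma_0=\kappa Z^2$, with
\[
Z=\sum_iw_iY_i,\qquad Y_i=\frac{q\ind{x_i=0}-1}{q-1}.
\]

\emph{The transform.} The $Y_i$ are independent and bounded by $1$, with mean $0$ and variance $1/(q-1)$. Use Taylor's theorem for $|u|\le1$ and the trivial bound for $|u|>1$ to get
\[
\ln\E e^{uY_i}\le\frac{u^2}{2(q-1)}+u^2\min\{|u|,|u|^{-1}\}.
\]
Along a geometric progression of ratio $2$, the values $\min\{|u|,|u|^{-1}\}$ sum to at most $4$. Therefore
\[
\ln\E e^{uZ}\le\frac{u^2}{2}\Big(\frac1{q-1}+\frac8S\Big)\le\frac{(1+\delta)u^2}{2(q-1)}.
\]
Substitute $u=\sqrt{2\kappa\ln q}\,X$, with $X$ standard normal, and average over $X$. This gives
\[
\E q^{\hat\sigma_0}\le\E e^{(1-\delta^2)X^2/2}=1/\delta.
\]

\emph{The nullity.} View each row as an edge. At time $t$, distinct vertices $i,j$ are joined independently with probability $1-e^{-2\kappa tw_iw_j}$.

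We use the following case of~\cite[Theorem~3.1]{BJR}. Suppose there are finitely many types, with $c_sk$ vertices of type $s$, and edge probabilities $(a_{ss'}+o(1))/k$, where all $a_{ss'}>0$. If the matrix $(a_{ss'}c_{s'})$ has spectral radius above $1$, then with probability $1-o(1)$ some component has $\Omega(k)$ vertices.

Here the matrix has entries $2\kappa t\,2^{s'-s}/S$ and spectral radius $2\kappa t$. At $t=(1+2\delta)\gamma_q$, this equals $(1-\delta)(1+2\delta)>1$. So at some fixed $t'<t$ there is, with probability $1-o(1)$, a component $\mathcal C$ of size $\Omega(k)$. It carries at least $|\mathcal C|-1$ rows. Between $t'$ and $t$, a further $\Omega(k)$ rows supported in $\mathcal C$ arrive with probability $1-o(1)$. All these rows have rank at most $|\mathcal C|$. Thus $\nu_{\sigma_0}(t)\to\infty$ as $k\to\infty$.

Finally, choose $r$ with $q^{-r}/\delta\le\varepsilon$. Form $\sigma$ by appending $r$ independent uniform symbols to each row. Its transform equals $\hat\sigma_0$ when the $r$ new coordinates vanish, and is zero otherwise. Hence $\E[q^h\ind{h>0}]\le\varepsilon$. The nullity falls by at most $r$, so a large $k$ completes the proof.\hfill\IEEEQED

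\section{Proof of Lemma~\ref{lem:absorb}}\label{app:absorb}
For a real invariant function $f$ on $\F_q^n$, let
\[
\check f(v)=q^{-n}\sum_xf(x)\chi(-v\cdot x).
\]
This is the invariant signed measure with transform $f$. The indicator of a subspace $U$ corresponds to the uniform law on $U^\perp$.

The \emph{level} of $v$ is the position of its last nonzero coordinate, and $\mathbf 0$ has level $0$. Let $W_j$ be the subspace of vectors of level at most $j$.

A \emph{point} is a vector whose first nonzero coordinate is $1$. We identify an invariant function with its values on the points and at $\mathbf 0$. \emph{Shell} $k$ consists of the points with exactly $k$ leading zeros. A \emph{node} of depth $i$ in shell $k$ is obtained by fixing the $i$ coordinates after the leading $1$. It has $q^{n-k-1-i}$ points.

Fix an integer $b\ge1$. Nodes of depth $b$ are \emph{cells}, and nodes of depth $b+1$ are \emph{subcells}. Write $\osc_B\psi=\max_B\psi-\min_B\psi$. Let $O_{k,i}(\psi)$ be the sum of $(\osc_B\psi)^2$ over the nodes $B$ of depth $i$ in shell $k$.

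\begin{lemma}\label{lem:scr}
Let $\psi$ be invariant and vanish at $\mathbf 0$ and on the shells $k\ge n-b$. Suppose that its mean on every cell is at most $\tau$ in absolute value. Then its values can be permuted within cells so that, for every $j$ and every $v$ of level $j$,
\[
|\check\psi(v)|\le q^{1-j}\Big[2q^b\tau+\sum_{i=b}^{j-2}\sqrt{(i+2)\,O_{j-i-2,i}(\psi)\ln q}\Big].
\]
\end{lemma}
\begin{IEEEproof}
A point $x$ and its multiples contribute
\[
q^{-n}\psi(x)\big(q\ind{v\cdot x=0}-1\big)
\]
to $\check\psi(v)$. If $k\ge j-b-1$, then $v\cdot x$ is constant on each cell of shell $k$. That shell contributes at most $\tau q^{-k}$ in absolute value. Summing over these $k$ gives the first term.

Otherwise $i=j-k-2\ge b$. Each node $B$ of depth $i$ splits into $q$ children according to coordinate $j$. The product $v\cdot x$ is constant on each child and vanishes on exactly one, say $B_0$. So $B$ contributes $q^{1-j}(\psi_{B_0}-\psi_B)$, where the subscripts denote means.

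Shift coordinate $j$ within each $B$ by an independent uniform element of $\F_q$. The differences $\psi_{B_0}-\psi_B$ become independent, with mean zero and range at most $\osc_B\psi$. By Hoeffding's inequality, their sum exceeds $\sqrt{(i+2)O_{k,i}\ln q}$ in absolute value with probability at most $2q^{-2(i+2)}$. Only $v_{k+1},\ldots,v_j$ matter, and they have at most $q^{i+2}$ values. Some choice of shifts therefore works for all $v$ of level $j$.

In each shell, make these choices for $i=b,b+1,\ldots$ in turn. The shifts preserve every $O_{k,i}$, and they preserve the means used at earlier stages.
\end{IEEEproof}

We now prove Lemma~\ref{lem:absorb}. Put $n=D+d$, and regard $h$ as a function of the last $d$ coordinates. Let $J(x)\le D$ be the number of leading zeros among the first $D$ coordinates. The symbol $C_h$ denotes constants that may depend on $q$ and $\sigma$, but not on $D$.

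\emph{Step 1: a staircase.} Define
\[
z_0(x)=J+\sum_{i=1}^b2^{-i}\,\ind{x_{J+1+i}=0},
\]
omitting the terms with $J+1+i>D$. Let $\omega(i)$ equal $1/2$ for $i\le1$, equal $2^{-i}$ for $1\le i\le b$, and vanish for $i>b$. Then
\[
z_0=\sum_{j=1}^D\Big[\tfrac12\ind{J\ge j}+\ind{x_j=0}\,\omega(j-1-J)\Big].
\]
The function $\omega(j-1-J)$ is nondecreasing in $J$. It is a nonnegative combination, of total weight $1/2$, of indicators $\ind{J\ge k}$ with $\max\{0,j-1-b\}\le k<j$.

So the $j$-th bracket is the transform of a probability measure on $W_j$. Half of this measure is uniform on $W_j$. The other half is a mixture of uniform laws on subspaces $W_k+\langle e_j\rangle$ of dimension at least $j-b$. Consequently, for $v$ of level $j\le D$,
\begin{equation}\label{eq:margin}
\frac{q^{-j}}{2q}\le\check z_0(v)\le2q^{b-j}.
\end{equation}
At higher levels, $\check z_0$ vanishes.

\emph{Step 2: filling the gaps.} Call shell $k$ \emph{regular} if $k\le D-b-2$. There $z_0$ is constant on cells and takes every multiple of $2^{-b}$ in $[k,k+1)$. For each of these $2^b$ values, choose one cell with that value and mark two of its subcells.

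A subcell consists of $N_k=q^{D-k-b-2}$ groups of $q^d$ points that share their first $D$ coordinates. Order the groups lexicographically, and put $s_k=2^{-b-1}/N_k$. On the groups of one marked subcell, let $\phi$ take the values $(u-\frac12)s_k$, $u=1,\ldots,N_k$, in increasing order. On the other, let it take their negatives in increasing order. Put $\phi=0$ elsewhere, and set $z=z_0+\phi$.

Then $z<J+1$, and $z$ depends only on the first $D$ coordinates. Its values on the marked subcells of shell $k$ form a progression of step $s_k$ that fills the interval $(k-2^{-b-1},k+1-2^{-b-1})$.

The function $\phi$ has mean zero on every cell. At depth $b$ it oscillates on $2^b$ nodes per shell, by at most $2^{-b}$. At depth $i>b$ it oscillates on at most $2^{b+1}q^{i-b-1}$ nodes, by at most $2^{-b-1}q^{b+1-i}$. Hence $O_{k,i}(\phi)\le2^{-b}q^{b+1-i}$ for $i\ge b$. Fix $b=b(q)$ so large that
\begin{equation}\label{eq:b}
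q\sum_{i\ge b}\sqrt{(i+2)\,2^{-b}q^{b+1-i}\ln q}\le\frac1{4q}.
\end{equation}

Apply Lemma~\ref{lem:scr} to $\phi$ on $\F_q^D$. By \eqref{eq:margin} and \eqref{eq:b}, this gives an invariant rearrangement $z'$ of $z$ on $\F_q^D$ that is the transform of a nonnegative measure. Put $f=z'+h$. Then $\check f\ge\sigma$, with $\sigma$ placed on the last $d$ coordinates. Moreover, $f$ is a rearrangement of $z+h$.

\emph{Step 3: sorting.} Order all points so that $z$ is nondecreasing and each subcell of a regular shell is an interval in lexicographic order. This is possible because $z$ is constant on unmarked subcells, and no other point has a value within the range of a marked one.

Let $g$ list the values of $z+h$ on the points in nondecreasing order, and set $g(\mathbf 0)=z(\mathbf 0)+h(\mathbf 0)$. The difference $e=g-z$ satisfies $0\le e\le\max h$. We show that on almost all shells it is small and varies slowly.

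Take $\varepsilon_0\le1/2$, so that $h$ vanishes on at least half of every group. Define $c_1=c_1(q)$ by $s_{k+2}=q^{k-D}/(4c_1)$. Let $k\le D-b-4$, and let $I\subset[k-2^{-b-1},k+2]$ be an interval of length $|I|\ge q^{k-D}/c_1$. Then $I$ contains at least $|I|/(2s_{k+2})$ values of the progressions, so
\begin{equation}\label{eq:dense}
\#\{\text{points}:h=0,\ z\in I\}\ge c_1|I|\,q^{n-k}.
\end{equation}

Let $N(y)$ and $N^*(y)$ count the points with $z>y$ and with $z+h>y$. For uniform $x$, the variables $z$ and $h$ are independent, and $\PP(z>y)\le q^{1-y}$ for all real $y$. Thus
\begin{equation}\label{eq:tail}
N^*(y)\le N(y)+\varepsilon_0q^{n+1-y}.
\end{equation}

Put $\varepsilon_1=q^2\varepsilon_0/c_1$, and take $\varepsilon_0$ small enough that $\varepsilon_1\le1$. Fix $k_0\ge b+4$ with $q^{-k_0}\le q^2\varepsilon_0$. Call shell $k$ \emph{low} if $k\le D-k_0$.

Let $x$ lie in a low shell $k$, and put $y=z(x)>k-1$. Apply \eqref{eq:dense} to $(y,y+\varepsilon_1]$ and use \eqref{eq:tail}:
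\[
N^*(y+\varepsilon_1)\le N(y)-c_1\varepsilon_1q^{n-k}+\varepsilon_0q^{n+2-k}=N(y).
\]
At least $N(y)$ points come after $x$, so $g(x)\le y+\varepsilon_1$. Hence $0\le e\le\varepsilon_1$ on the low shells.

Now let $B$ be a node of depth $i>b$ in a low shell $k$. It is an interval in our order. So the number of points at which $z+h$ lies strictly between $\min_Bg$ and $\max_Bg$ is at most $|B|\le q^{n-k-i}$. By \eqref{eq:dense},
\[
\osc_Bg\le\max\{q^{-i},q^{k-D}\}/c_1.
\]
Also $\osc_Bz\le q^{b+1-i}$. For some $C_1=C_1(q)$, it follows that
\begin{equation}\label{eq:osc}
\osc_Be\le\min\big\{\varepsilon_1,\ C_1\max\{q^{-i},q^{k-D}\}\big\}.
\end{equation}
Taking $C_1\ge q^b$ makes this true for $i=b$ as well.

\emph{Step 4: nonnegativity.} Write $g=z_0+\psi+e'$, where $\psi=\phi+e$ on the low shells and $\psi=0$ elsewhere. The remainder $e'$ is supported on at most $q^{k_0+d}$ vectors and is bounded by $1+\max h$. Its inverse transform is therefore at most $C_hq^{-n}$ in absolute value.

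Apply Lemma~\ref{lem:scr} to $\psi$, with $\tau=\varepsilon_1$. Since $z_0$ is constant on the cells involved, this rearranges $g$. We keep the names $\psi$ and $g$ for the results.

Let $v$ have level $j$. The terms in Lemma~\ref{lem:scr} have $k=j-i-2$, so $q^{k-D}\le q^{j-D}q^{-i}$. If $j\le D$, then \eqref{eq:osc} and the triangle inequality give
\[
\sqrt{O_{k,i}(\psi)}\le\sqrt{O_{k,i}(\phi)}+q^{i/2}\min\{\varepsilon_1,C_1q^{-i}\}.
\]
By \eqref{eq:b}, $|\check\psi(v)|\le q^{-j}\big(1/(4q)+\Theta\big)$, where
\[
\Theta=2q^{b+1}\varepsilon_1+q\sum_{i\ge b}\sqrt{(i+2)q^i\ln q}\,\min\{\varepsilon_1,C_1q^{-i}\}.
\]
By dominated convergence, $\Theta\to0$ as $\varepsilon_0\to0$. Fix $\varepsilon_0=\varepsilon_0(q)$ so that $\Theta\le1/(4q)$. If $j>D$, the same calculation with $C_1q^d$ in place of $C_1$ gives $|\check\psi(v)|\le C_hq^{-n}$.

Together with \eqref{eq:margin}, these estimates give a constant $C_*$, independent of $D$, such that at every level $j$,
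\begin{equation}\label{eq:g}
-C_*q^{-n}\le\check g(v)\le3q^{b-j}+C_*q^{-n}.
\end{equation}
Set $\alpha=\check f+C_*q^{-n}$ and $\beta=\check g+C_*q^{-n}$. Both are nonnegative and invariant. The added constant raises each transform by $C_*$ at $\mathbf 0$ only, and $f(\mathbf 0)=g(\mathbf 0)$. So $\alpha$ and $\beta$ are cospectral, with mass $D+h(\mathbf 0)+C_*$. Since $\alpha\ge\sigma$, we have $\nu_\alpha\ge\nu_\sigma$.

\emph{Step 5: the nullity of $\beta$.} The mass $\beta(W_j)$ is the mean of $\hat\beta$ on $W_j^\perp$, which is $\{J\ge j\}$ for $j\le D$. We have $\hat\beta\le J+2$ on the low shells, and $\hat\beta\le J+C_h$ on the remaining at most $q^{k_0+d}$ vectors. As $\E[J\mid J\ge j]\le j+1$,
\[
\beta(W_j)\le j+3+C_hq^{j-n}.
\]
For $j>D$, the same bound follows from the total mass.

For large $D$, we have $C_hq^{j-n}\le1+\delta j$ for all $j\le n$, as is seen by treating $j\le n/2$ and $j>n/2$ separately. With \eqref{eq:g}, this gives, for $v$ of level $j$,
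\[
\beta(W_j)\le(1+\delta)j+4,\qquad \beta(v)\le(j+4)q^{b-j}.
\]

Let $t=1-2\delta$, and list the rows of $\Pi_t$ by increasing level. The number $X_j$ of rows in $W_j$ is Poisson with mean at most $(1-\delta)j+4$. Their span has at most $\min\{q^j,q^{X_j}\}$ elements.

A row of level $j$ adds to the nullity only if it lies in the span of the other rows in $W_j$. By the Mecke formula~\cite[Theorem~4.1]{LP}, the expected number of such rows is
\begin{multline*}
t\sum_{v\text{ of level }j}\beta(v)\,\PP\big(v\in\operatorname{span}(\Pi_t\cap W_j)\big)\\
\le(j+4)q^b\,\E\min\{1,q^{X_j-j}\}.
\end{multline*}
Since $(e^\delta-1)(1-\delta)\le\delta-\delta^2/2$, the last expectation is at most $\E e^{\delta(X_j-j)}\le2e^{-\delta^2j/2}$. Therefore
\[
\nu_\beta(1-2\delta)\le A\doteq2q^b\sum_{j\ge0}(j+4)e^{-\delta^2j/2},
\]
and $A$ depends only on $q$ and $\delta$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
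Take $\delta$ small in terms of $\eta$. Put $t_+=1-2\delta$ and $t_-=(1+2\delta)\gamma_q$. Let $\varepsilon_0$ and $A$ be as in Lemma~\ref{lem:absorb}, and set $a=\lceil A\rceil+1$.

Apply Lemma~\ref{lem:gadget} with $\varepsilon_0$ and $a+1$, and then Lemma~\ref{lem:absorb} with a large $D$. We obtain cospectral measures $\alpha,\beta$ of mass $T$ on some $\F_q^{n_0}$, with
\[
\nu_\beta(t_+)\le a-1,\quad \nu_\alpha(t_-)\ge a+1,\quad |n_0+a-T|\le\delta T.
\]
These objects are now fixed. Below, $c$ denotes positive constants that may depend on them.

Put
\[
u=\Big\lfloor\frac{\delta w}{n_0+a}\Big\rfloor,\qquad r=\Big\lceil\frac{K}{(1-3\delta)uT}\Big\rceil,\qquad Q=ruT.
\]
Take $r$ groups of columns. Each has $u$ blocks of $n_0$ columns and $ua$ check columns. Since $uT\le2\delta K$,
\[
\frac K{1-3\delta}\le Q\le\frac K{1-3\delta}+2\delta K.
\]
So the number of columns is $n=ru(n_0+a)\le(1+\delta)Q\le(1+\eta)K$.

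To draw a row from $\mu_+$, choose one of the $ru$ blocks uniformly and fill it with a sample from $\beta/T$. Fill the check columns of its group with independent uniform symbols, and put zeros elsewhere. Define $\mu_-$ in the same way from $\alpha$. Both are row laws, and their rows have at most $u(n_0+a)\le w$ nonzero entries.

\emph{Part 1.} The value $Q\hat\mu_+(x)$ is the sum of $\hat\beta(x|_B)$ over the blocks $B$ in those groups where the check coordinates of $x$ vanish. In every block, apply a permutation of $\F_q^{n_0}$ that carries $\hat\beta$ to $\hat\alpha$. This carries $\hat\mu_+$ to $\hat\mu_-$, and \eqref{eq:spec} gives Part 1.

\emph{Part 2.} Draw a Poisson number of rows from $\mu_+$, with mean $t_+Q$. The blocks receive independent Poisson samples of intensity $t_+\beta$. Without the check columns, the nullity of a group is a sum of $u$ i.i.d.\ variables with mean at most $a-1$ and finite exponential moments. By Chernoff's bound, it exceeds $u(a-\frac12)$ with probability at most $e^{-cu}$.

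Each nonzero dependency survives the check columns with probability $q^{-ua}$. So the full sample is dependent with probability at most $r(e^{-cu}+q^{-u/2})$. Also, $t_+Q\ge(1+\delta)K$, so the sample has at least $K$ rows except with probability $e^{-cK}$. Since $r=O(K)$, $u=\Theta(w)$ and $w\ge C\ln K$, Part 2 follows for large $C$.

\emph{Part 3.} Draw a Poisson number of rows from $\mu_-$, with mean $t_-Q$. Without the check columns, the nullity is a sum of $ru=\Theta(K)$ nonnegative i.i.d.\ variables with mean at least $a+1$. It exceeds $rua$ except with probability $e^{-cK}$. The $rua$ check columns lower it by at most $rua$, so on this event the rows are dependent. Except with probability $e^{-cK}$, their number is at most $(1+\delta)t_-Q\le(\gamma_q+\eta)K$. This proves Part 3.\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:div}}\label{app:div}
Put $c=2.2$, so that $\theta=1-2c/n$. For $0\le j\le n$, let
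\[
G_j(t)=\sum_{\ell\ge0}\Big(\frac{1+\theta^\ell}2\Big)^j\frac{t^\ell}{\ell!},\qquad F_j(z)=\frac{\ln G_j(nz)}n.
\]
Then $G_n=G$ and $2G_{j+1}(t)=G_j(t)+G_j(\theta t)$. As formal power series, $F_0=z$ and
\[
F_{j+1}=F_j+\frac1n\ln\frac{1+\exp\big(n[F_j(\theta z)-F_j(z)]\big)}2.
\]
For fixed $\ell$, we have $n(\theta^\ell-1)=-2c\ell+O(1/n)$. On any fixed number of coefficients, the recursion is thus an Euler scheme, with an $O(1/n)$ perturbation, for
\[
\partial_uF=\ln\frac{1+e^{-2H}}2,\quad H=cz\,\partial_zF,\quad F(0,z)=z.
\]
Each coefficient obeys a linear equation forced by a polynomial in the earlier ones. Hence the solution exists uniquely on $0\le u\le1$, and the scheme converges.

Differentiating gives $\partial_uH=cz(\tanh H-1)\partial_zH$, with $H(0,z)=cz$. Direct substitution shows that the solution is given implicitly by $cz=He^{cu(1-\tanh H)}$. From now on take $u=1$, so that $H$ is the local inverse of
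\[
\zeta(h)=(h/c)\,e^{c(1-\tanh h)}.
\]
Write $F=\sum_\ell f_\ell z^\ell$ and $s=1/(1-e^{-c})$. By Remark~\ref{rem:cum}, $n^{\ell-1}\tilde\pi_\ell/\ell!\to f_\ell$. Therefore
\[
\frac{\ln\mathrm R_K^{(m)}}n\to\ln(1-e^{-c})-S_m,\qquad S_m=\sum_{\ell=2}^mf_\ell s^\ell.
\]

It remains to show that $(S_m)$ is unbounded below. Suppose instead that $S_m\ge-C$ for all $m\ge0$. Then
\begin{equation}\label{eq:pring}
\sum_{m\ge0}(S_m+C)x^m=\frac{F(sx)-f_1sx+C}{1-x}
\end{equation}
has nonnegative coefficients.

At $h_0=0.77$, we have $\cosh^2h_0=1.7197\ldots$, $\sinh2h_0=2.2251\ldots$ and $\tanh h_0=0.6469\ldots$. The tangent to the convex function $\cosh^2h$ at $h_0$ gives $\cosh^2h\ge0.006+2.225h>ch$ for $h\ge0$. Hence
\[
\zeta'(h)=c^{-1}e^{c(1-\tanh h)}\big(1-ch/\cosh^2h\big)>0
\]
on $[0,\infty)$. So $H$ and $F$ continue analytically along the whole positive axis.

By Pringsheim's theorem, a series with nonnegative coefficients is singular at the positive point of its circle of convergence. Thus \eqref{eq:pring} converges for $|x|<1$, and $H$ is analytic on $|z|<s$. The identity $\zeta(H(z))=z$ holds there off a discrete set. By the open mapping theorem, $H$ is injective on this disc. Koebe's distortion theorem then gives
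\[
\frac{|H'(z)|}{H'(0)}\le\frac{1+r}{(1-r)^3},\qquad r=|z|/s.
\]
At $z=\zeta(h_0)=0.761\ldots$, we have $r<0.68$, so the right side is below $52$. The left side is
\[
\frac{e^{c\tanh h_0}}{1-ch_0/\cosh^2h_0}>\frac4{0.02}=200,
\]
a contradiction.\hfill\IEEEQED

\end{document}
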